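\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,times}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of network recovery in the Poisson log-normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson log-normal model links single-cell counts to a latent Gaussian vector whose precision matrix encodes a gene network. Xiao, Tang, Fang and Xi (2021) proposed the PLNet estimator of this matrix and stated its convergence rates and sign consistency. We give a short, self-contained proof. The random part is one moment calculation. The deterministic part rests on one linear identity and never inverts the sample Hessian. The original theorem is stated for some tail exponent $\eta>2$, and we recover it with its sample size, penalty and error bounds. We also prove a version for every $\eta>2$, in which one constant is enlarged for certain graphs of large degree. A separate example shows that the statement for every $\eta>2$ is false without an enlargement.
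\end{abstract}

\section{Introduction}

Single-cell RNA sequencing produces small, over-dispersed counts. The Poisson log-normal (PLN) model \citep{AH} treats them as noisy readings of latent expression levels with jointly Gaussian logarithms, so that a sparse precision matrix describes the gene network. The PLNet method of \citet{X21} estimates the latent covariance by moments and passes it to the lasso penalized D-trace loss of \citet{ZZ}. A later version uses marginal likelihood in the first step \citep{X22}, and \citet{MKS} study moment estimators for PLN time series. Our subject is the moment based estimator of 2021.

The proof of \citet{X21} combines three probabilistic lemmas with Lemma A1 of \citet{ZZ}, which is quoted without proof and carries the whole analysis of the optimization problem. The standard tool for such an analysis is the primal-dual witness construction \citep{W,RWRY}. \citet{LDS} applied it to the same loss under the name of score matching, and their work is the closest to our deterministic argument. The largest absolute row sum of the precision matrix, which we use to bound the noise, plays the same role in \citet{CLL} and \citet{LL}.

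In this article, we also use a witness, and we evaluate the covariance error at the witness itself. Its optimality condition then becomes a linear equation in the \emph{population} Hessian, equation (\ref{key}) below. The error bound and the recovery of zeros are the two blocks of this equation. We need no perturbation bound for an inverse matrix, no irrepresentability condition for the sample, and no fixed point theorem. On the probabilistic side, normalizing each statistic to have mean one lets a single application of Markov's inequality cover all entries. The complete proof is Section \ref{proofs}.

Two points in the original statement need care. The library sizes must be bounded below as well as above. Also, the phrase ``for some $\eta>2$'' cannot be strengthened to ``for every $\eta>2$'' without adjusting one constant. Section \ref{results} makes both points precise. The example justifying the second is in Section \ref{extra} and plays no part in the proof.

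\section{Model}

\subsection{The PLN graphical model}

For independent cells $i=1,\dots,n$ with known library sizes $S_i$, let
\[
\mathbf Y_i\mid \mathbf X_i\sim\prod_{j=1}^p \mathrm{Poisson}(S_iX_{ij}),\qquad \log \mathbf X_i\sim \mathrm N(\boldsymbol\mu,\Sigma).
\]
The target is $\Theta=\Sigma^{-1}$, where $\Sigma=(\sigma_{jk})$ is positive definite.

\subsection{A moment based estimator}

Put $\alpha_j=\exp(\mu_j+\sigma_{jj}/2)$. The statistics
\begin{equation}\label{stats}
Y_{ij}/S_i,\qquad Y_{ij}(Y_{ij}-1)/S_i^2,\qquad Y_{ij}Y_{ik}/S_i^2\quad(j\ne k)
\end{equation}
have means $\alpha_j$, $\alpha_j^2e^{\sigma_{jj}}$ and $\alpha_j\alpha_ke^{\sigma_{jk}}$. Write $\tilde\alpha_j$, $\tilde w_{jj}$ and $\tilde w_{jk}$ for their averages over $i$, and define $\tilde\Sigma$ by
\[
\tilde\sigma_{jk}=\log\tilde w_{jk}-\log\tilde\alpha_j-\log\tilde\alpha_k .
\]
With $\|\cdot\|_\infty$ the largest absolute entry, let
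\[
\check\Sigma\in\argmin_{A\succeq0}\|A-\tilde\Sigma\|_\infty,\qquad
\hat\Sigma=\check\Sigma+\|\check\Sigma-\tilde\Sigma\|_\infty I .
\]
Any minimizer may be used as $\check\Sigma$. The estimators $\hat\Theta$ and $\check\Theta$ minimize
\[
F_M(A)=\tfrac12\tr(AMA)-\tr(A)+\lambda\sum_{j\ne k}|A_{jk}|
\]
over $A\succeq0$, with $M=\hat\Sigma$ and $M=\check\Sigma$ respectively. Samples for which a logarithm is undefined count as failures in all probability bounds.

\section{Theoretical properties}

\subsection{Notation}

Let $G=\{(j,k):\Theta_{jk}\ne0\}$, $s=|G|$ and $\theta_{\min}=\min_{G}|\Theta_{jk}|$. Let $d$ be the maximum node degree, so each row of $\Theta$ has at most $d+1$ nonzero entries. We write $\|\cdot\|_{1,\infty}$ for the largest absolute row sum, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. For symmetric $M$, the matrix $\Gamma(M)=(M\otimes I+I\otimes M)/2$ acts on $p\times p$ matrices by $\Gamma(M)A=(MA+AM)/2$. Set $\Gamma=\Gamma(\Sigma)$ and
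\[
k_\Gamma=\|\Gamma_{G,G}^{-1}\|_{1,\infty},\quad k_\Sigma=\|\Sigma\|_{1,\infty},\quad k_\Theta=\|\Theta\|_{1,\infty},\quad
\gamma=1-\|\Gamma_{G^c,G}\Gamma_{G,G}^{-1}\|_{1,\infty},
\]
with $\gamma=1$ if $G^c$ is empty. These definitions say that $k_\Gamma$ and $1-\gamma$ are the smallest constants for which every matrix $U$ supported on $G$ satisfies
\begin{equation}\label{basic}
\|U\|_\infty\le k_\Gamma\|(\Gamma U)_G\|_\infty,\qquad
\|(\Gamma U)_{G^c}\|_\infty\le(1-\gamma)\|(\Gamma U)_G\|_\infty .
\end{equation}
Since $\Gamma\Theta=I$, we have in particular $\|\Theta\|_\infty\le k_\Gamma$.

\subsection{Irrepresentability condition and rate of convergence}\label{results}

\begin{condition}[Irrepresentability]\label{irr}
$\gamma>0$.
\end{condition}

\begin{condition}[Boundedness]\label{bdd}
$S_i,\ S_i^{-1},\ |\mu_j|,\ |\sigma_{jk}|\le C$ for all $i,j,k$.
\end{condition}

The bound on $S_i^{-1}$ is missing from the statement in \citet{X21}, although their proof uses it to bound the moments of (\ref{stats}). It cannot be dropped: as the $S_i$ tend to zero, all counts vanish with probability tending to one. As in their proof, constants may depend on $C$.

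\begin{theorem}[Covariance estimation]\label{cov}
Under Condition \ref{bdd}, for each positive integer $m$ there is $c_m>0$, depending only on $m$ and $C$, such that for $0<\epsilon<6$,
\[
\pr\big(\max\{\|\hat\Sigma-\Sigma\|_\infty,\|\check\Sigma-\Sigma\|_\infty\}>\epsilon\big)\le p^2/(c_mn^m\epsilon^{2m}).
\]
\end{theorem}

\begin{theorem}[Rate of convergence]\label{rate}
Assume Conditions \ref{irr} and \ref{bdd}. For each positive integer $m$ there is $C_1>0$, depending only on $m$ and $C$, with the following property. Take any $\eta>2$ and put
\begin{gather*}
\kappa_0=k_\Sigma k_\Gamma^2+k_\Gamma,\qquad \kappa=\max\{\kappa_0,\ p^{-\eta/(4m)}k_\Theta\},\\
B=12\gamma^{-1}\kappa k_\Gamma+5dk_\Gamma^2,\qquad \delta=C_1^{-1/(2m)}p^{\eta/(2m)}n^{-1/2}.
\end{gather*}
Suppose that $\lambda=12\gamma^{-1}\kappa\delta$ and
\begin{equation}\label{size}
n>C_1^{-1/m}p^{\eta/m}\max\Big[12dk_\Gamma,\ \frac{12\kappa}{\gamma},\ \frac{B}{\theta_{\min}},\ \frac{\min\{s^{1/2},d+1\}B}{\lambda_{\min}(\Theta)},\ \frac15\Big]^2 .
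\end{equation}
Then, with probability at least $1-p^{2-\eta}$, the minimizer $\hat\Theta$ is unique and
\[
\|\hat\Theta-\Theta\|_\infty\le B\delta,\qquad \|\hat\Theta-\Theta\|_F\le s^{1/2}B\delta,\qquad
\|\hat\Theta-\Theta\|_2\le\min\{s^{1/2},d+1\}B\delta .
\]
\end{theorem}

\begin{theorem}[Sign consistency]\label{sign}
On the same event, $\hat\Theta$ has the same zeros and the same signs as $\Theta$.
\end{theorem}

\begin{theorem}[The estimator $\check\Theta$]\label{check}
Theorems \ref{rate} and \ref{sign} hold for $\check\Theta$, with the same $C_1$.
\end{theorem}

When $\kappa=\kappa_0$, the sample size, penalty, probability and error bounds are exactly those in Theorems 2--4 of \citet{X21}. Because $k_\Theta\le\min\{d+1,p\}k_\Gamma$ and $k_\Gamma\le\kappa_0$, we have $\kappa=\kappa_0$ in each of the following cases:
\begin{itemize}
\item[(a)] for every model, when $\eta\ge4m$;
\item[(b)] for every $\eta>2$, when $d+1\le p^{1/(2m)}$ or $k_\Theta\le p^{1/(2m)}\kappa_0$.
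\end{itemize}
Case (a) proves the original theorems as worded, for some $\eta>2$. Case (b) includes sparse models with $p$ much larger than $n$. In all cases $\kappa\le\max\{\kappa_0,(d+1)k_\Gamma\}$, so the original rate $O\{(p^{\eta/m}/n)^{1/2}\}$ for bounded model constants holds for every $\eta>2$. The one remaining reading, with $\kappa_0$ for all models and all $\eta>2$, is false.

\begin{proposition}\label{false}
There are $C$ and $m$ such that the following holds for $\eta=3$ and any $C_1>0$. Replace $\kappa$ by $\kappa_0$ in Theorem \ref{rate}. Then, for a sequence of models satisfying its hypotheses and a suitable choice of the minimizer $\check\Sigma$, the operator norm bound and support recovery both fail with probability tending to one, for $\hat\Theta$ and for $\check\Theta$.
\end{proposition}

\section{Discussion}

The count model enters the proof only through Theorem \ref{cov}, so Lemma \ref{det} below applies to any positive semidefinite covariance estimator with an entrywise error bound. The constant $k_\Sigma$ is never used. It appears in $\kappa$ only to match the original statement, and the proof works for any $\kappa\ge\max\{k_\Gamma,p^{-\eta/(4m)}k_\Theta\}$.

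The example behind Proposition \ref{false} also contradicts part (a) of the D-trace lemma in the form quoted as Lemma 1 by \citet{X21}. It exploits the freedom in choosing $\check\Sigma$. It does not decide whether a particular rule for that choice permits $\kappa_0$ in all cases, and it says nothing about D-trace estimation from an ordinary sample covariance matrix.

\section{Appendix}

\subsection{Technical proofs}\label{proofs}

\subsubsection{A lemma and its proof}

\begin{lemma}\label{det}
Let $M\succeq0$, $\epsilon=\|M-\Sigma\|_\infty$, $0<\lambda\le1$ and $r=\lambda k_\Gamma+5dk_\Gamma^2\epsilon$. Suppose that
\[
6(d+1)k_\Gamma\epsilon\le1,\qquad 4k_\Theta\epsilon<\gamma\lambda,\qquad r<\theta_{\min},\qquad \min\{s^{1/2},d+1\}\,r<\lambda_{\min}(\Theta).
\]
Then $F_M$ has a unique minimizer $A$ over $A\succeq0$. It has the zeros and signs of $\Theta$, and $\|A-\Theta\|_\infty\le r$.
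\end{lemma}

\begin{proof}
Let $\Delta=M-\Sigma$, and let $\mathcal L$ be the space of symmetric matrices supported on $G$. For $V\in\mathcal L$,
\begin{equation}\label{noise}
\|\Gamma(\Delta)V\|_\infty\le\epsilon\|V\|_{1,\infty}\le(d+1)\epsilon\|V\|_\infty .
\end{equation}

\emph{The witness.} If $V\in\mathcal L$ and $\tr(VMV)=0$, then $MV=0$ and hence $\Gamma V=-\Gamma(\Delta)V$. Now (\ref{basic}) and (\ref{noise}) give $\|V\|_\infty\le\|V\|_\infty/6$, so $V=0$. The quadratic part of $F_M$ is therefore positive definite on $\mathcal L$, and $F_M$ has a unique minimizer $A$ in $\mathcal L$. Let $R=\Gamma(M)A-I$ be the gradient of the smooth part. On $G$, $-R$ is a subgradient of the penalty at $A$, so $\|R_G\|_\infty\le\lambda$. Since $\Gamma\Theta=I$,
\begin{equation}\label{key}
\Gamma(A-\Theta)=R-\Gamma(\Delta)A .
\end{equation}
Put $w=\|\Gamma(\Delta)A\|_\infty$. The two inequalities in (\ref{basic}), applied to (\ref{key}), give
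\begin{equation}\label{two}
\|A-\Theta\|_\infty\le k_\Gamma(\lambda+w),\qquad \|R_{G^c}\|_\infty\le(1-\gamma)(\lambda+w)+w .
\end{equation}

\emph{The error.} As $\|\Theta\|_\infty\le k_\Gamma$ and $\lambda\le1$, we have $\|A\|_\infty\le k_\Gamma(2+w)$. By (\ref{noise}), $w\le2(d+1)k_\Gamma\epsilon+w/6$, that is, $w\le\frac{12}5(d+1)k_\Gamma\epsilon$. For $d\ge1$ this is at most $5dk_\Gamma\epsilon$, and (\ref{two}) gives $\|A-\Theta\|_\infty\le r$. (If $d=0$, then $R_G=0$ and $k_\Gamma=k_\Theta$, so $\|A-\Theta\|_\infty\le k_\Gamma w\le k_\Gamma\lambda=r$.) Because $r<\theta_{\min}$, the signs of $A$ are correct and $|A_{jk}|\le2|\Theta_{jk}|$ for all $j,k$.

\emph{Optimality.} The last bound and (\ref{noise}) give $w\le2k_\Theta\epsilon<\gamma\lambda/2$, so $\|R_{G^c}\|_\infty<\lambda$ by (\ref{two}). For symmetric $V\ne0$, the subgradient inequality on $G$ yields
\[
F_M(A+V)-F_M(A)\ge\tfrac12\tr(VMV)+\sum_{(j,k)\in G^c}(\lambda-|R_{jk}|)|V_{jk}|>0,
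\]
since the first term is positive if $V\in\mathcal L$ and the second is positive otherwise. Thus $A$ is the unique minimizer among all symmetric matrices. Finally, every $U\in\mathcal L$ satisfies
\begin{equation}\label{norms}
\|U\|_F\le s^{1/2}\|U\|_\infty,\qquad \|U\|_2\le\min\{\|U\|_F,\|U\|_{1,\infty}\}\le\min\{s^{1/2},d+1\}\|U\|_\infty .
\end{equation}
Hence $\|A-\Theta\|_2<\lambda_{\min}(\Theta)$, and $A$ is positive definite.
\end{proof}

\subsubsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{cov}]
Fix one of the at most $2p^2$ statistics in (\ref{stats}). Let $\xi_i$ be its value in cell $i$ divided by its mean, and let $\bar\xi$ be the average of the $\xi_i$. Poisson moments are polynomials in the rate, and $EX_{ij}^k=\exp(k\mu_j+k^2\sigma_{jj}/2)$. Condition \ref{bdd} and the Cauchy--Schwarz inequality therefore give $E(\xi_i-1)^{2m}\le b$ for some $b=b(m,C)$.

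Expand $E\{\sum_i(\xi_i-1)\}^{2m}$. A term vanishes if some index occurs exactly once. The other terms use at most $m$ distinct indices, so there are at most $n^mm^{2m}$ of them, and each is at most $b$ by H\"older's inequality. By Markov's inequality and a union bound, all the averages satisfy $|\bar\xi-1|\le\epsilon/18$ outside an event of probability at most $2b(18m)^{2m}p^2/(n^m\epsilon^{2m})$.

In that case $|\log\bar\xi|\le\epsilon/9$, as $\epsilon/18<1/2$. Each $\tilde\sigma_{jk}-\sigma_{jk}$ is a signed sum of three such logarithms, so $\|\tilde\Sigma-\Sigma\|_\infty\le\epsilon/3$. Since $\Sigma\succeq0$, also $\|\hat\Sigma-\check\Sigma\|_\infty=\|\check\Sigma-\tilde\Sigma\|_\infty\le\epsilon/3$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{rate}, \ref{sign} and \ref{check}]
Take $C_1=c_{2m}^{1/2}$. Inequality (\ref{size}) says that $\delta$ times each entry of the bracket is less than one. In particular, $\delta<5$ and $\lambda<1$. Apply Theorem \ref{cov} with $2m$ in place of $m$. Outside an event of probability at most
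\[
p^2/(C_1^2n^{2m}\delta^{4m}p^{-\eta})=p^{2-\eta},
\]
both $M=\hat\Sigma$ and $M=\check\Sigma$ satisfy $\epsilon=\|M-\Sigma\|_\infty\le p^{-\eta/(4m)}\delta$. Then
\[
(d+1)k_\Gamma\epsilon\le dk_\Gamma\delta+\kappa\delta<1/6,\qquad k_\Theta\epsilon\le\kappa\delta=\gamma\lambda/12,\qquad r\le B\delta .
\]
Together with (\ref{size}), these verify all hypotheses of Lemma \ref{det}. The lemma and (\ref{norms}) give every claim.
\end{proof}

\subsection{Additional result: proof of Proposition \ref{false}}\label{extra}

We build a model in which $k_\Theta$ is large while $\kappa_0/\gamma$ is bounded. We then add enough noisy independent genes to leave room in the choice of $\check\Sigma$.

\medskip\noindent\emph{Step 1: the model.}
Take a complete $D$-ary tree of depth $\ell$, with root $o$ and $q$ nodes. Add a set $K$ of $q^5$ isolated nodes, and call the union $J$. Let $n=q^{12}$ and $P=n^9$, and add $2P$ further isolated nodes, which form $J^c$. Put $a=3/2$. Let $N_{jk}=1/D$ if $k$ is a child of $j$, and $N_{jk}=0$ otherwise. Define
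\[
T=I-aN,\qquad H=T+T^\top-TT^\top=I-a^2NN^\top,\qquad \Sigma=T^\top H^{-1}T .
\]
The matrix $H$ is diagonal with entries $1$ or $1-a^2/D$, and $\Theta=T^{-1}+(T^{-1})^\top-I$. So $\Theta_{jk}=(a/D)^i$ when one node is a descendant of the other at distance $i\ge0$, and $\Theta_{jk}=0$ otherwise. It follows that
\[
d<q,\qquad \theta_{\min}\ge1/q,\qquad \|\Theta\|_2\le q,\qquad \textstyle\sum_j\Theta_{jo}\ge a^\ell .
\]

Since $\|N\|_{1,\infty}=1$ and $\|N^\top\|_{1,\infty}=1/D$, we have $\|\Sigma-T\|_{1,\infty}=O(1/D)$, uniformly in $\ell$. For $U$ supported on $G$, it follows that $\Gamma U=U-\frac34(NU+UN^\top)$ up to an entrywise error $O(\|U\|_\infty/D)$. Both $NU$ and $UN^\top$ vanish off $G$. Let $x$ and $y$ be the largest off-diagonal and diagonal entries of $U$ in absolute value. At a diagonal position, both products are bounded by $x$. At an off-diagonal position of $G$, one is bounded by $x$. The other is bounded by $\|U\|_\infty/D$, because only one child of the ancestor is joined to or equal to the descendant. With $b=\|(\Gamma U)_G\|_\infty$ and some $e=O(\|U\|_\infty/D)$, we obtain
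\[
x\le b+\tfrac34x+e,\qquad y\le b+\tfrac32x+e,\qquad \|(\Gamma U)_{G^c}\|_\infty\le e .
\]
Thus $\|U\|_\infty\le7(b+e)$. Fix $D$ large. By (\ref{basic}), for all $\ell$ we have $1\le k_\Gamma\le8$ and $\gamma\ge1/2$, and also $k_\Sigma\le3$ and $\lambda_{\min}(\Theta)\ge1/3$.

Let $\beta=\log a/\log D<1$, so that $a^\ell\ge(q/2)^\beta$, and fix $m\ge324/\beta$. Since $p\le3q^{108}$, we have $p^{3/(2m)}=O(q^{\beta/2})$. Put $\rho=(n^{-1}\log n)^{1/2}$ and let $\ell\to\infty$. With $\kappa_0$ in place of $\kappa$,
\begin{equation}\label{scales}
\lambda\asymp\delta=O(q^{-11/2}),\qquad \rho=o(\lambda),\qquad \lambda=o(a^\ell\rho).
\end{equation}
The maximum in (\ref{size}) is $O(q^2)$, so (\ref{size}) holds for large $\ell$. The asserted operator norm bound is $O(q^2\lambda)$.

Finally, take $S_i=1$, $\mu_j=0$ on $J$, and $\mu_j=\mu$ on $J^c$. The variables $Z_{ij}=Y_{ij}/\alpha_j$, $j\in J^c$, are independent copies of a variable $Z$ with mean one. Its variance $v\ge1$ can be made as large as we wish by the choice of the constant $\mu$.

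\medskip\noindent\emph{Step 2: room in the projection.}
Let $t=\min_{A\succeq0}\|A-\tilde\Sigma\|_\infty$. We show that, for a large fixed $v$ and with probability tending to one,
\begin{equation}\label{room}
t\ge\rho+\max_{j\in J,\ 1\le k\le p}|\tilde\sigma_{jk}-\sigma_{jk}| .
\end{equation}
The normalized statistics $\xi_i$ have bounded moments of every order, and $p\le3n^9$. Truncating them at $n^{1/4}$ therefore changes none of them, with probability tending to one, and shifts their means by $o(1/n)$. Bernstein's inequality and a union bound then show that all their averages are $1+O(\rho)$. Those entering the rows in $J$ have variance at most an absolute constant times $v$. So the maximum in (\ref{room}) is at most $cv^{1/2}\rho$, with $c$ absolute. Expanding the logarithms also gives, uniformly over distinct $j,k\in J^c$,
\[
\tilde\sigma_{jk}=g(Z_{\cdot j},Z_{\cdot k})+O(\rho^2),\qquad g(x,y)=n^{-1}\sum_{i=1}^n(x_i-1)(y_i-1).
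\]

Standardize a truncation of $Z$ to obtain a bounded $\psi$ with $E\psi(Z)=0$, $E\psi(Z)^2=1$ and $\{EZ\psi(Z)\}^2\ge v/2$. Consider the product kernel, familiar from the noise operator on product spaces,
\[
h(x,y)=\prod_{i=1}^n\{1+\rho\psi(x_i)\psi(y_i)\}-1,
\]
at two independent columns $x,y$. The factors are positive for large $n$, so by independence
\[
E|h|\le2,\qquad Eh^4\le1+\{1+6\rho^2+O(\rho^3)\}^n=O(n^6),\qquad E(hg)\ge\rho v/2 .
\]
Products of the $\psi(x_i)$ over distinct index sets are orthonormal. Hence the integral operator with kernel $h$ has norm $\rho$.

Split $J^c$ into two halves, and let $Q_{jk}=h(Z_{\cdot j},Z_{\cdot k})$ for $j$ in the first and $k$ in the second. The average of a function $f$ over these $P^2$ pairs has variance at most $2Ef^2/P$. Taking $f=|h|$ and $f=hg$, for which $Ef^2=O(n^3)$, gives
\[
P^{-2}\sum|Q_{jk}|\le2+o_p(1),\qquad P^{-2}\sum Q_{jk}\tilde\sigma_{jk}\ge\{v/2-o_p(1)\}\rho .
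\]
We bound $\|Q\|_2$ by a standard Hilbert--Schmidt comparison \citep[see][]{RBD}. Replace the law of $x$ by its empirical law. This replaces the operator $E_x\{h(x,\cdot)\otimes h(x,\cdot)\}$ by an average of $P$ independent rank-one operators, with expected Hilbert--Schmidt error at most $(Eh^4/P)^{1/2}$. Doing the same for $y$, conditionally on the first half, gives
\[
\|Q\|_2^2/P^2=\rho^2+O_p(n^{-3/2})=\{1+o_p(1)\}\rho^2 .
\]

Let $A^0\succeq0$ attain $t$. Since $t\le\|\tilde\Sigma-\Sigma\|_\infty=O(\rho)$, its diagonal entries on $J^c$ are at most $2$. Writing $A^0$ as a Gram matrix gives $\sum Q_{jk}A^0_{jk}\le2P\|Q\|_2$. Therefore
\[
\{v/2-o_p(1)\}\rho\le P^{-2}\sum Q_{jk}\tilde\sigma_{jk}\le\{2+o_p(1)\}(\rho+t),
\]
and $t\ge(v/4-2)\rho$ with probability tending to one. Choosing $v$ with $v/4-2\ge cv^{1/2}+1$ proves (\ref{room}).

\medskip\noindent\emph{Step 3: failure of the conclusions.}
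Let $\Pi$ be the symmetric matrix on $J$ that equals $\rho$ between each tree node and each node of $K$, and is zero elsewhere. Since $\|\Pi\|_2=\rho q^3=o(1/q)$, the matrix
\[
\check\Sigma=\diag(\Sigma_{J,J}+\Pi,\ A^0_{J^c,J^c})
\]
is positive semidefinite. By (\ref{room}) it lies within $t$ of $\tilde\Sigma$, so it is an admissible minimizer. Let $M$ be $\check\Sigma$ or $\hat\Sigma=\check\Sigma+tI$, and put $\Delta=M-\Sigma$. Then $M$ is block diagonal, $\|M_{J,J}\|_2\le4$ and $\|\Delta\|_\infty=O(\rho)$.

Suppose that a minimizer $A$ of $F_M$ has error $U=A-\Theta$ with $\|U\|_2=O(q^2\lambda)$. Then $A$ is positive definite, so the gradient $\Gamma(M)U+\Gamma(\Delta)\Theta$ has all entries at most $\lambda$ in absolute value. For $k\in K$, (\ref{scales}) gives
\[
\{\Gamma(\Delta)\Theta\}_{ko}\ge a^\ell\rho/2\ge2\lambda .
\]
Thus column $o$ of $\Gamma(M_{J,J})U_{J,J}$ has $q^5$ entries of size at least $\lambda$. This forces $4\|U\|_2\ge q^{5/2}\lambda$, a contradiction. So the operator norm bound fails.

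The first two parts of the proof of Lemma \ref{det} show that the minimizer of $F_M$ over $\mathcal L$ has entrywise error $O(q\lambda)$. For $d\ge1$, this bound uses only $\lambda\le1$ and $6(d+1)k_\Gamma\|\Delta\|_\infty\le1$, which hold here. That matrix has operator norm error $O(q^2\lambda)$ and is positive definite. Any global minimizer supported on $G$ would have to equal it, which the previous paragraph excludes. So support recovery fails too. \qed

\end{document}
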